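\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KM}{Krasnosel'ski\u{\i}-Mann}

\begin{document}

\title{A Short Pathwise Convergence Proof for the\\ Mini-Batch Stochastic \KM{} Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iiduka showed that the mini-batch stochastic \KM{} algorithm with increasing batch sizes converges almost surely to a fixed point of a nonexpansive mapping. We give a short, self-contained proof of this theorem. The variance of a binomial distribution shows that the sampling errors are almost surely summable at all points of the space at once. When the tail of this series is added to the distance from a fixed point, the resulting quantity obeys the descent inequality of the deterministic algorithm, with no error term. The proof needs no martingales and no conditional expectations. It also dispenses with the bounded variance assumption and with independence between batches.
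\end{abstract}

\section{Introduction}

\subsection{Nonexpansive fixed point problem}\label{sec:det}
Let $T\colon\mathbb{R}^d\to\mathbb{R}^d$ be a nonexpansive mapping with a fixed point. The \KM{} algorithm \cite{kra,mann}, $\bm{x}_{k+1}=(1-\alpha_k)\bm{x}_k+\alpha_kT(\bm{x}_k)$, converges to a fixed point whenever $\sum_k\alpha_k(1-\alpha_k)=+\infty$ \cite{groetsch}, \cite[Theorem 5.15]{bc}. The classical proof rests on the inequality
\begin{align}\label{classical}
\alpha_k(1-\alpha_k)\|\bm{x}_k-T(\bm{x}_k)\|^2\le\|\bm{x}_k-\bm{x}^\star\|^2-\|\bm{x}_{k+1}-\bm{x}^\star\|^2,
\end{align}
which holds for each fixed point $\bm{x}^\star$.

\subsection{Convergence proofs for stochastic \KM{} algorithms}\label{sec:prior}
When $T$ is an average of nonexpansive mappings $T_1,\dots,T_n$, one can replace it at step $k$ by the mean $T_{\bm{\xi}_k}$ of $b_k$ sampled mappings. Assuming uniformly bounded variance, Iiduka \cite[Theorem 3.1]{iiduka} showed that the iterates then converge almost surely to a fixed point of $T$, provided that
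\begin{align}\label{conditions}
\sum_{k=0}^{+\infty}\alpha_k(1-\alpha_k)=+\infty
\quad\text{and}\quad
B\coloneqq\sum_{k=0}^{+\infty}\frac{1}{\sqrt{b_k}}<+\infty.
\end{align}
We know of two kinds of proof. Both begin with a conditional estimate of the error $\bm{e}_k\coloneqq T_{\bm{\xi}_k}(\bm{x}_k)-T(\bm{x}_k)$ at the random iterate.

The first kind uses the supermartingale convergence theorem \cite{rs}. In \cite{iiduka} it is applied twice, to the squared distance from a fixed point and to the residual. The theorem also follows from Combettes and Pesquet \cite[Corollary 2.7]{cp}, whose proof uses three recursions, for the distance, its square, and the residual. In this approach the exceptional null set depends on the fixed point, while the limit of the iterates is random. A separability argument \cite[Proposition 2.3(iii)]{cp} is used to bridge this gap.

The second kind shows that the errors are almost surely summable and then invokes a deterministic theorem on inexact iterations; see Bravo and Cominetti \cite[Theorems 2.1 and 2.8]{bravo}. The work then lies in that theorem. It can be derived from the residual bounds of \cite{bcp}. It can also be proved by quasi-Fej\'er monotonicity \cite[Theorem 5.5]{combettes}, where a first recursion bounds the iterates and this bound controls the cross terms in a perturbed form of \eqref{classical}. Alternatively, one can prove convergence of the exact iteration and then add a stability argument of the type in \cite{brz}.

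\subsection{A proof with one error-free recursion}
Our proof rests on two observations.
\begin{enumerate}
\item[(a)] The mapping $T_{\bm{\xi}_k}$ is itself nonexpansive, so its error need only be measured at points that do not move with $k$. At all such points the error is controlled by the $n$ sampling frequencies (Proposition \ref{prop}). This removes the conditioning, the variance assumption, and the separability argument.
\item[(b)] The distance from a fixed point, plus the sum of the remaining errors at that point, satisfies the analogue of \eqref{classical} with no error term (Lemma \ref{lem}). This removes the cross terms, the preliminary boundedness argument, and any convergence lemma for perturbed recursions.
\end{enumerate}
The theorem then follows exactly as in the deterministic case (Theorem \ref{thm:main}).

Several ingredients come from earlier work. Adding the tail of an error series to make a sequence monotone is a standard device. It appears in the proof of \cite[Theorem 2.1]{bravo}, where the residual is handled by a separate estimate; the point of (b) is that the square of such a sequence controls the residual too. That one cluster point in the fixed point set suffices is also standard \cite[Proposition 2.3(v)]{cp}. Cortild, Cartis, and Peypouquet \cite{ccp} replaced uniformly bounded variance by variance at a fixed point, in a supermartingale analysis with single samples and square-summable step sizes. Finally, Yang and Zhao \cite{yz} and Xu \cite{xu} studied deterministic \KM{} iterations with summably perturbed nonexpansive mappings, and this is how we view each sample path. Our contribution is the short proof obtained from (a) and (b). It uses none of the results cited above.

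\subsection*{Notation and definitions}
We write $[n]\coloneqq\{1,\dots,n\}$ and use the Euclidean norm on $\mathbb{R}^d$. A mapping $T$ is nonexpansive if it is $1$-Lipschitz, and $\Fix(T)$ is its set of fixed points. Expanding the squares gives, for $\bm{x},\bm{y}\in\mathbb{R}^d$ and $\alpha\in[0,1]$,
\begin{align}\label{identity}
\|(1-\alpha)\bm{x}+\alpha\bm{y}\|^2+\alpha(1-\alpha)\|\bm{x}-\bm{y}\|^2=(1-\alpha)\|\bm{x}\|^2+\alpha\|\bm{y}\|^2.
\end{align}
The variance of a random vector $\bm{X}$ is $\mathbb{V}[\bm{X}]\coloneqq\E[\|\bm{X}-\E[\bm{X}]\|^2]$.

\section{Stochastic Nonexpansive Fixed Point Problem}

\subsection{Problem, assumption, and an example}

\begin{problem}\label{prob}
Let $T_1,\dots,T_n\colon\mathbb{R}^d\to\mathbb{R}^d$, and let $\xi$ be a random index with $\mathrm{P}(\xi=i)=p_i$ $(i\in[n])$. Find a fixed point of
\begin{align*}
T\coloneqq\E[T_\xi]=\sum_{i=1}^np_iT_i.
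\end{align*}
\end{problem}

\begin{assumption}\label{assum}
Each $T_i$ is nonexpansive, and $\Fix(T)\neq\emptyset$.
\end{assumption}

The first condition is (A1) of \cite{iiduka}. The second is tacit there and is necessary for convergence to a fixed point. In \cite{iiduka} it is further assumed that, for some $\sigma\ge0$,
\begin{align}\label{A2}
\mathbb{V}[T_\xi(\bm{x})]\le\sigma^2\quad\text{for all }\bm{x}\in\mathbb{R}^d. \tag{A2}
\end{align}
We use \eqref{A2} only to recover the constant in the convergence rate of \cite{iiduka}.

\begin{example}[Least squares]\label{ex}
Let $\xi$ be uniform and $T_i(\bm{x})\coloneqq\bm{x}-\eta(\bm{a}_i^\top\bm{x}-c_i)\bm{a}_i$, where $\eta>0$ and $\eta\|\bm{a}_i\|^2\le2$ for all $i$. Then Assumption \ref{assum} holds, and $\Fix(T)$ is the set of minimizers of $\sum_i(\bm{a}_i^\top\bm{x}-c_i)^2$. Condition \eqref{A2} fails unless all the matrices $\bm{a}_i\bm{a}_i^\top$ coincide.
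\end{example}

\subsection{Mini-batch stochastic mapping}
For each $k\ge0$, let the batch $\bm{\xi}_k=(\xi_{k,1},\dots,\xi_{k,b_k})$ consist of $b_k$ independent copies of $\xi$. The mini-batch mapping and its error at $\bm{z}\in\mathbb{R}^d$ are
\begin{align*}
T_{\bm{\xi}_k}\coloneqq\frac{1}{b_k}\sum_{j=1}^{b_k}T_{\xi_{k,j}},
\qquad
\varepsilon_k(\bm{z})\coloneqq\|T_{\bm{\xi}_k}(\bm{z})-T(\bm{z})\|.
\end{align*}
The next proposition contains all the probability in the convergence proof.

\begin{proposition}\label{prop}
If $B<+\infty$, then with probability one,
\begin{align}\label{summable}
\sum_{k=0}^{+\infty}\varepsilon_k(\bm{z})<+\infty\quad\text{for all }\bm{z}\in\mathbb{R}^d.
\end{align}
\end{proposition}

\begin{proof}
Let $p_{k,i}$ be the fraction of the entries of $\bm{\xi}_k$ that equal $i$. It has mean $p_i$ and variance $p_i(1-p_i)/b_k$, so $\E[|p_{k,i}-p_i|]\le1/\sqrt{b_k}$. By monotone convergence, $D\coloneqq\sum_k\sum_i|p_{k,i}-p_i|$ has expectation at most $nB$, and so is finite almost surely. Since $T_{\bm{\xi}_k}-T=\sum_i(p_{k,i}-p_i)T_i$, we have $\sum_k\varepsilon_k(\bm{z})\le D\max_i\|T_i(\bm{z})\|$ for every $\bm{z}$.
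\end{proof}

\section{Mini-Batch Stochastic \KM{} Algorithm}
Algorithm \ref{algo} is the method of \cite{iiduka}, with the step sizes $0$ and $1$ also allowed.

\begin{algorithm}[H]
\caption{Mini-batch stochastic \KM{} algorithm}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $\bm{x}_0\in\mathbb{R}^d$, step sizes $\alpha_k\in[0,1]$, integer batch sizes $b_k\ge1$
\FOR{$k=0,1,2,\dots$}
\STATE draw $\bm{\xi}_k$ and set $\bm{y}_k\coloneqq T_{\bm{\xi}_k}(\bm{x}_k)$
\STATE $\bm{x}_{k+1}\coloneqq(1-\alpha_k)\bm{x}_k+\alpha_k\bm{y}_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}
Under Assumption \ref{assum}, $T_{\bm{\xi}_k}$ is an average of nonexpansive mappings and hence nonexpansive. The triangle inequality through $T_{\bm{\xi}_k}(\bm{z})$ therefore gives
\begin{align}\label{near}
\|\bm{y}_k-T(\bm{z})\|\le\|\bm{x}_k-\bm{z}\|+\varepsilon_k(\bm{z})\quad\text{for all }\bm{z}\in\mathbb{R}^d.
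\end{align}

\begin{lemma}\label{lem}
Let Assumption \ref{assum} hold, fix an outcome satisfying \eqref{summable}, and define
\begin{align*}
V_k(\bm{z})\coloneqq\|\bm{x}_k-\bm{z}\|+\sum_{j\ge k}\varepsilon_j(\bm{z}).
\end{align*}
Then, for every $\bm{x}^\star\in\Fix(T)$ and every $k\ge0$,
\begin{align}\label{descent}
\alpha_k(1-\alpha_k)\|\bm{x}_k-\bm{y}_k\|^2\le V_k(\bm{x}^\star)^2-V_{k+1}(\bm{x}^\star)^2.
\end{align}
In particular, $V_k(\bm{x}^\star)$ is nonincreasing in $k$.
\end{lemma}

\begin{proof}
Put $u\coloneqq\|\bm{x}_{k+1}-\bm{x}^\star\|$, $v\coloneqq\|\bm{x}_k-\bm{x}^\star\|+\varepsilon_k(\bm{x}^\star)$, and $t\coloneqq\sum_{j>k}\varepsilon_j(\bm{x}^\star)$. By \eqref{near}, both $\bm{x}_k$ and $\bm{y}_k$ lie within distance $v$ of $\bm{x}^\star$. Hence, by \eqref{identity},
\begin{align}\label{step}
u^2+\alpha_k(1-\alpha_k)\|\bm{x}_k-\bm{y}_k\|^2
=(1-\alpha_k)\|\bm{x}_k-\bm{x}^\star\|^2+\alpha_k\|\bm{y}_k-\bm{x}^\star\|^2\le v^2.
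\end{align}
Thus $u\le v$, and so $v^2-u^2\le(v+t)^2-(u+t)^2=V_k(\bm{x}^\star)^2-V_{k+1}(\bm{x}^\star)^2$.
\end{proof}

We can now prove \cite[Theorem 3.1]{iiduka}, without its hypothesis \eqref{A2}.

\begin{theorem}\label{thm:main}
If Assumption \ref{assum} and \eqref{conditions} hold, then the iterates of Algorithm \ref{algo} converge almost surely to a point of $\Fix(T)$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop}, it suffices to consider an outcome satisfying \eqref{summable}. Take $\bm{x}^\star\in\Fix(T)$. Lemma \ref{lem} gives $\|\bm{x}_k-\bm{x}^\star\|\le V_0(\bm{x}^\star)$ for all $k$ and, by telescoping,
\begin{align}\label{telescope}
\sum_{k=0}^{+\infty}\alpha_k(1-\alpha_k)\|\bm{x}_k-\bm{y}_k\|^2\le V_0(\bm{x}^\star)^2<+\infty.
\end{align}
So $(\bm{x}_k)$ is bounded, and $\liminf_k\|\bm{x}_k-\bm{y}_k\|=0$ by \eqref{conditions}. Hence there is a subsequence along which $\bm{x}_k$ and $\bm{y}_k$ tend to a common limit $\bar{\bm{x}}$. By \eqref{near} with $\bm{z}=\bar{\bm{x}}$ and $\varepsilon_k(\bar{\bm{x}})\to0$, we also have $\bm{y}_k\to T(\bar{\bm{x}})$ along this subsequence. Thus $\bar{\bm{x}}\in\Fix(T)$.

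By Lemma \ref{lem}, $V_k(\bar{\bm{x}})$ is then nonincreasing. Both of its terms tend to $0$ along the subsequence, so $\|\bm{x}_k-\bar{\bm{x}}\|\le V_k(\bar{\bm{x}})\to0$ along the whole sequence.
\end{proof}

Independence between different batches was never used. Moreover, the event $\{D<+\infty\}$ depends only on the sampled indices. One event of probability one therefore gives convergence for all initial points, all step sizes satisfying \eqref{conditions}, and all mappings satisfying Assumption \ref{assum}, including those of Example \ref{ex}.

\subsection{Convergence rate}
For completeness, we derive the rate of \cite[Theorem 3.2]{iiduka} from the same computation. Part (i) gives its order without \eqref{A2}. Part (ii) is the bound of \cite{iiduka}, obtained essentially as it is there.

\begin{theorem}\label{thm:rate}
Suppose that Assumption \ref{assum} and \eqref{conditions} hold and that the batches are independent. Let $\bm{x}^\star\in\Fix(T)$. Whenever the denominator is positive,
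\begin{align*}
\min_{0\le k<K}\E[\|\bm{x}_k-T(\bm{x}_k)\|]\le\sqrt{\frac{M}{\sum_{k=0}^{K-1}\alpha_k(1-\alpha_k)}},
\end{align*}
where one may take
\begin{enumerate}
\item[{\rm(i)}] $M=(\|\bm{x}_0-\bm{x}^\star\|+\sigma_\star B)^2$, with $\sigma_\star\coloneqq\sqrt{\mathbb{V}[T_\xi(\bm{x}^\star)]}$; or
\item[{\rm(ii)}] $M=\|\bm{x}_0-\bm{x}^\star\|^2+\sigma^2\sum_{k=0}^{+\infty}\alpha_k/b_k$, if \eqref{A2} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Each $\bm{x}_k$ and $\bm{y}_k$ takes finitely many values, and $\E[\bm{y}_k\mid\bm{x}_k]=T(\bm{x}_k)$. By Jensen's inequality, $(\E[\|\bm{x}_k-T(\bm{x}_k)\|])^2\le\E[\|\bm{x}_k-\bm{y}_k\|^2]$. It is thus enough to show that the series in \eqref{telescope} has expectation at most $M$.

(i) We have $\E[\varepsilon_k(\bm{x}^\star)^2]=\sigma_\star^2/b_k$, so Minkowski's inequality gives $\E[V_0(\bm{x}^\star)^2]\le M$.

(ii) Conditioning on $\bm{x}_k$ and using the nonexpansivity of $T$, we get
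\begin{align*}
\E[\|\bm{y}_k-\bm{x}^\star\|^2]
=\E[\|T(\bm{x}_k)-\bm{x}^\star\|^2]+\E[\|\bm{y}_k-T(\bm{x}_k)\|^2]
\le\E[\|\bm{x}_k-\bm{x}^\star\|^2]+\frac{\sigma^2}{b_k}.
\end{align*}
Take expectations in the equality in \eqref{step}, insert this bound, and sum over $k$.
\end{proof}

For example, \eqref{conditions} holds for a constant step size in $(0,1)$ together with $b_k=\lceil(k+1)^c\rceil$ $(c>2)$ or $b_k=\lceil\delta^k\rceil$ $(\delta>1)$. In these cases the bound is $O(1/\sqrt{K})$.

\section{Conclusion and Future Work}
Almost-sure convergence of the mini-batch stochastic \KM{} algorithm follows from a binomial variance and the single inequality \eqref{descent}. The argument relies on the setting of \cite{iiduka}: finitely many mappings, each nonexpansive, on a Euclidean space. It does not replace the results of \cite{cp,bravo,ccp} for more general spaces or noise. For constant batch sizes the series \eqref{summable} generally diverges, although the algorithm still converges with square-summable, nonsummable step sizes \cite[Theorem 2.13]{ccp}. It would be interesting to find an equally elementary proof in that regime.

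\end{document}
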